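\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{How Far from BIC to DIC?\\ \large The Worst-Case Price of Leaks on Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In finite social-choice environments with transfers and independent private types, I study the incentive standards that arise when specified groups of agents may learn one another's types. Before a mechanism has a payoff-equivalent replacement that meets a stricter standard, it may have to be \textit{diluted}: run on the actual reports only with some probability, and on simulated reports otherwise. On every utility domain of incentive rank at least two, the largest probability that works for all environments and priors is exactly the reciprocal of the fractional chromatic number of the added groups. With \(n\) agents it is \(1/n\) for the move from Bayesian to dominant-strategy incentives, and it is already \(1/n\) if each agent may learn the type of any one other agent.
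\end{abstract}

\section{Introduction}

Bayesian incentive compatibility (BIC) protects a mechanism against an agent who knows only the distribution of the other agents' types. Dominant-strategy incentive compatibility (DIC) protects it against an agent who knows them all. \citet{whitmeyer} identifies the finite utility domains on which the extra protection is always free. Every BIC mechanism, in every environment with independent types, has a payoff-equivalent DIC mechanism precisely when the domain has \textit{incentive rank} at most one.

There are two ways in which one might hope to carry the positive half of that theorem past rank one. One could ask for less protection, since an agent who spies on a rival need not be able to spy on everyone. Or one could ask the replacement to reproduce only part of what the original mechanism does. I determine how far these two relaxations go, separately and together.

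To describe protection, I list the groups of agents whose members may learn one another's types. To describe partial replication, I \textit{dilute} the mechanism: with probability \(\alpha\) it runs on the actual reports, and otherwise on a profile drawn from the prior. The \textit{price} of adding groups to the list is the smallest \(1/\alpha\) at which the diluted mechanism always has a payoff-equivalent replacement that withstands the new leaks. ``Always'' ranges over the environments and independent full-support priors built on a fixed finite utility domain.

A crude replacement is available on every domain. Draw a committee that contains none of the new groups, listen to its members, and simulate everybody else. The best lottery over committees listens to each agent with probability \(1/\chi\), where \(\chi\) is the fractional chromatic number of the new groups. My main result is that, beyond rank one, nothing guarantees more:
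\[
\text{price}=
\begin{cases}
1&\text{if the incentive rank is at most one,}\\
\chi&\text{otherwise.}
\end{cases}
\]
Hence, on a domain of rank at least two, no additional protection is free in all environments. With \(n\) agents, the price of moving from BIC to DIC is \(n\), so random dictatorship is a worst-case optimal conversion. The whole factor \(n\) is due as soon as each agent may learn the type of any one other agent. And a rank-two domain with three types and three prizes is as bad as any finite domain.

The lower bound comes from secret sharing. I take a project that is built only when all agents ask for it and divide it into shares. Under the old leaks, no agent expects her report to affect her own share. The interim utilities of three types then pin down enough about the shares to force any replacement to build the project mostly when the agents who ask for it contain no new group. The replacement thereby defines a lottery over committees.

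Like payoff equivalence itself, the price concerns the exact replication of payoffs. It is not a ratio of revenues or of surpluses. I show separately that, beyond rank one, the standards remain distinct when the replacement need only make everyone weakly better off.

\section{Environment and the price of robustness}

I use the model of \citet{whitmeyer}. A \textit{utility domain} \((T,X,u)\) has finitely many types \(T\), finitely many prizes \(X\), and utilities \(u\colon T\times X\to\R\), extended linearly to signed measures on \(X\). Its \textit{incentive rank} \(r(u)\) is the rank of the matrix
\[
\bigl(u(t,x)-u(t,x_\circ)-u(t_\circ,x)+u(t_\circ,x_\circ)\bigr)_{t\in T,\,x\in X},
\]
which is the same for all baselines \(t_\circ\in T\) and \(x_\circ\in X\).

Fix the agents \(I=\{1,\dots,n\}\), with \(n\geq2\). An \textit{environment} has a finite set of alternatives \(\cA\), and alternative \(a\) gives agent \(i\) a lottery \(\lambda_i(a)\in\Delta(X)\). All functions on \(\cA\) are extended linearly to \(\Delta(\cA)\). A \textit{prior} always means a product \(\pi=\prod_i\pi_i\) of full-support distributions on \(T\).

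A mechanism \(M=(q,p)\) has an allocation rule \(q\colon T^I\to\Delta(\cA)\) and payments \(p_i\colon T^I\to\R\). At reports \(\hat t\), type \(t_i\) obtains \(u(t_i,\lambda_i(q(\hat t)))-p_i(\hat t)\). Write \(U_i^M(t_i)\) for her interim expected utility under truthful reporting. Mechanisms are \textit{payoff-equivalent} if they agree on every \(U_i^M(t_i)\) and on expected gross surplus \(\E\sum_iu(t_i,\lambda_i(q(t)))\). A mechanism is \textit{constant} if it ignores the reports.

\begin{definition}
A \textit{leak structure} is a family \(\cS\) of subsets of \(I\), called \textit{circles}, that contains every singleton and is closed under taking subsets. A mechanism is \(\cS\)\textit{-IC} if, whenever \(i\in S\in\cS\) and the other agents are truthful, every type of agent \(i\) finds it optimal to be truthful conditional on every realization of \(t_{S\setminus i}\).
\end{definition}

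Let \(\cS_k\) consist of all sets of at most \(k\) agents. Then \(\cS_1\)-IC is BIC, \(\cS_n\)-IC is DIC, and \(\cS_k\)-IC protects against an agent who learns any \(k-1\) other types. For every \(\cS\), DIC implies \(\cS\)-IC, which implies BIC.

For \(\alpha\in[0,1]\), the \textit{dilution} \(M^\alpha\) applies \(M\) to the reports with probability \(\alpha\). Otherwise, it applies \(M\) to an independent draw from \(\pi\). Dilution preserves expected payments and the \textit{ex ante} distribution of alternatives, and it scales the effect of every report by \(\alpha\).

\begin{definition}
Let \(\cS\subsetneq\cS'\) be leak structures. Call \(\alpha\in(0,1]\) \textit{attainable} if, in every environment and under every prior, the dilution \(M^\alpha\) of every \(\cS\)-IC mechanism \(M\) has a payoff-equivalent \(\cS'\)-IC mechanism. The \textit{price of robustness} is
\[
P_u(\cS,\cS')\coloneqq\inf\{1/\alpha:\alpha\text{ is attainable}\}.
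\]
\end{definition}

\section{Safe committees}

Fix leak structures \(\cS\subsetneq\cS'\), and call the members of \(\cS'\setminus\cS\) \textit{new circles}. A committee \(C\subseteq I\) is \textit{safe} if it contains no new circle. Singletons are safe, as are subsets of safe committees. The \textit{fractional chromatic number} of the new circles is
\begin{equation}\label{eq:chi}
\begin{aligned}
\chi&\coloneqq\min\Bigl\{\sum_{C\text{ safe}}\gamma_C:\ \gamma\geq0,\ \sum_{C\text{ safe},\,C\ni i}\gamma_C\geq1\text{ for all }i\Bigr\}\\
&=\max\Bigl\{\sum_{i\in I}y_i:\ y\geq0,\ \sum_{i\in C}y_i\leq1\text{ for all safe }C\Bigr\}.
\end{aligned}
\end{equation}
The equality is linear programming duality. Because \(I\) is not safe, \(y_i=1/(n-1)\) is feasible. Thus, \(1<\chi\leq n\).

\begin{theorem}\label{thm:main}
For every finite utility domain and all leak structures \(\cS\subsetneq\cS'\),
\[
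P_u(\cS,\cS')=
\begin{cases}
1&\text{if }r(u)\leq1,\\
\chi&\text{if }r(u)\geq2,
\end{cases}
\]
and the infimum is attained. Moreover, if \(r(u)\geq2\) and \(1/\chi<\alpha\leq1\), there are an environment, an i.i.d.\ prior, and an \(\cS\)-IC mechanism \(M\) such that no \(\cS'\)-IC mechanism has the interim utilities of \(M^\alpha\), whatever its surplus. If \(\cS=\cS_k\), then \(k+2\) alternatives suffice.
\end{theorem}

The case \(r(u)\leq1\) is inherited from \citet{whitmeyer}. The contribution is the exact value at every higher rank. Taking \(\alpha=1\) shows that his rank condition cannot be relaxed by weakening the target standard or strengthening the initial one.

\begin{corollary}\label{cor:free}
Fix any leak structures \(\cS\subsetneq\cS'\). Every \(\cS\)-IC mechanism, in every environment and under every prior, has an \(\cS'\)-IC mechanism with the same interim utilities if and only if \(r(u)\leq1\).
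\end{corollary}

\begin{corollary}\label{cor:ladder}
If \(r(u)\geq2\) and \(1\leq k<\ell\leq n\), then \(P_u(\cS_k,\cS_\ell)=n/k\). In particular, the price of moving from BIC to DIC is \(n\), even in environments with three alternatives.
\end{corollary}

One step up the hierarchy therefore has the same price as the entire climb.

\begin{proof}
The safe committees are those with at most \(k\) members. Equal weights on the committees of size \(k\) give \(\chi\leq n/k\), and \(y_i=1/k\) gives \(\chi\geq n/k\).
\end{proof}

\begin{corollary}\label{cor:graph}
Let \(G\) be a graph on \(I\) with at least one edge, and let \(\cS_G\) add its edges to \(\cS_1\). If \(r(u)\geq2\), then \(P_u(\cS_1,\cS_G)\) is the fractional chromatic number of \(G\).
\end{corollary}

For example, if types can leak only between a buyer and a seller, the price is \(2\), however many traders there are. For five agents on a ring it is \(5/2\).

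\begin{proof}
The safe committees are the independent sets of \(G\).
\end{proof}

\section{Sufficiency}

\begin{proposition}\label{prop:committee}
On every finite utility domain, \(1/\chi\) is attainable. If \(r(u)\leq1\), then \(1\) is attainable.
\end{proposition}

\begin{proof}
Let \(M\) be \(\cS\)-IC, and let \(\gamma\) solve the minimization in \eqref{eq:chi}. Draw the safe committee \(C\) with probability \(\gamma_C/\chi\). Then remove each member independently with a suitable probability, so that every agent belongs to the final committee, again called \(C\), with probability exactly \(1/\chi\). This committee is still safe. Replace the report of every \(j\notin C\) by an independent draw from \(\pi_j\), and apply \(M\), including all its payments, to the resulting profile.

Fix \(i\in S\in\cS'\), and condition on \(C\) and \(t_{S\setminus i}\). If \(i\notin C\), her report is irrelevant. Suppose that \(i\in C\). The set \(S\cap C\) belongs to \(\cS'\) and lies inside a safe committee, so it belongs to \(\cS\). Agent \(i\) knows the inputs to \(M\) indexed by \((S\cap C)\setminus i\), and the other agents' remaining inputs are independent draws from their priors. Truthful reporting is optimal because \(M\) is \(\cS\)-IC. Averaging over \(C\) shows that the new mechanism is \(\cS'\)-IC.

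Now condition on \(C\) and \(t_i\). If \(i\in C\), the input to \(M\) consists of \(t_i\) and a draw from \(\pi_{-i}\). Otherwise, it is a draw from \(\pi\). Hence, each type has the same expected gross utility and the same expected payment as under \(M^{1/\chi}\), which gives payoff equivalence.

Finally, if \(r(u)\leq1\), every BIC mechanism has a payoff-equivalent DIC mechanism \citep[Theorem 3.2]{whitmeyer}. The second claim follows because \(M\) is BIC and every DIC mechanism is \(\cS'\)-IC.
\end{proof}

\section{Necessity}

The argument has three steps. First, I construct the project and its shares in a model where each agent reports one bit. Second, I show that three conditions on a replacement rule force it to behave like a lottery over safe committees. Third, I embed the construction in an arbitrary domain of rank at least two, so that matching interim utilities implies those conditions.

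\subsection{Sharing a project}

Fix \(\delta\in(0,1/2]\). Let \(s\in\{0,1\}^n\) have independent coordinates with \(\Pr(s_i=1)=\delta\). For \(F\colon\{0,1\}^n\to\R\), set \(D_iF(s)\coloneqq F(1,s_{-i})-F(0,s_{-i})\). Then \(F(s)=F(0,s_{-i})+s_iD_iF(s)\), and so
\begin{equation}\label{eq:mean}
\E F=\E[F\mid s_i=0]+\delta\,\E D_iF.
\end{equation}
The functions \(\psi_R(s)\coloneqq\prod_{i\in R}(s_i/\delta-1)\), for \(R\subseteq I\), form a basis of the functions on \(\{0,1\}^n\). They satisfy
\begin{equation}\label{eq:psi}
\sum_{R\subseteq I}\psi_R(s)=\prod_{i\in I}\frac{s_i}{\delta}
\qquad\text{and}\qquad
\E|\psi_R|\leq2^{|R|}.
\end{equation}

Say that \(F\) is \textit{hidden from \(i\)} if \(\E[D_iF\mid s_{S\setminus i}]=0\) whenever \(i\in S\in\cS\). In that case, \(\E[F\mid s_i=0]=\E F\) by \eqref{eq:mean}. The functions hidden from \(i\) form a vector space that contains every function that does not depend on \(s_i\). It also contains every \(\psi_R\) with \(R\notin\cS\). Indeed, such an \(R\) has a member outside any given \(S\in\cS\), and that member's factor has mean zero.

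A \textit{binary rule} is a map from \(\{0,1\}^n\) to \(\Delta(\cA)\). Given binary rules \(q^\circ\) and \(\tilde q\) and a function \(g\) on \(\cA\), write \(g^\circ(s)\coloneqq g(q^\circ(s))\) and \(\tilde g(s)\coloneqq g(\tilde q(s))\). Let \(\cJ\) be the family of inclusion-minimal new circles. A committee is safe exactly when it contains no member of \(\cJ\).

\begin{lemma}\label{lem:sharing}
There is a constant \(K\), depending only on \(\cS\) and \(\cS'\), with the following property. For every \(\delta\in(0,1/2]\), there are a finite set \(\cA\), a binary rule \(q^\circ\), functions \(f,w_i,z_i\colon\cA\to\R\), and numbers \(c_i^J\), for \(i\in J\in\cJ\), such that:
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item \(f^\circ(s)=\prod_i(s_i/\delta)\), each \(w_i^\circ\) is hidden from \(i\), and \(D_iz_i^\circ=0\).
\item On \(\cA\), \(f=\sum_i(w_i+z_i)\) and every \(z_i\) is nonnegative.
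\item On \(\cA\), \(0\leq f\leq g_J\coloneqq\sum_{i\in J}c_i^Jw_i\) for every \(J\in\cJ\).
\item \(\sum_{J\in\cJ:\,J\ni i}|c_i^J|\leq1\) for every \(i\).
\item \(\sum_i\E z_i^\circ+\sum_{J\in\cJ}\E g_J^\circ\leq K\).
\end{enumerate}
If \(\cS=\cS_k\), one can take \(|\cA|=k+2\).
\end{lemma}

Here, \(f\) is the size of the project, \(w_i\) is agent \(i\)'s share, and \(z_i\) is a remainder. Properties (ii) and (iii) hold alternative by alternative, so they bind every replacement rule as well.

\begin{proof}
\textit{Case 1: \(\cS=\cS_k\) for some \(k\leq n-1\).} Every \(J\in\cJ\) has \(k+1\) members. Following \citet{shamir}, I make the project the constant term of a polynomial and use its other values as shares. Define
\begin{equation}\label{eq:poly}
L_R(\tau)\coloneqq
\begin{cases}
\prod_{j\in R}(1-\tau/j)&\text{if }|R|\leq k,\\
1&\text{if }|R|>k,
\end{cases}
\end{equation}
and let \(\Pi_s\coloneqq\sum_R\psi_R(s)L_R\). Each \(\Pi_s\) is a polynomial of degree at most \(k\), and \(\Pi_s(0)=\prod_i(s_i/\delta)\geq0\) by \eqref{eq:psi}.

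The polynomials \(L\) of degree at most \(k\) form a space of dimension \(k+1\). The finitely many \(\Pi_s\) lie in a simplex contained in the half-space \(\{L:L(0)\geq0\}\).\footnote{Take a full-dimensional simplex in the half-space with the origin in the relative interior of a facet, and scale it up.} Let \(\cA\) consist of its \(k+2\) vertices, and let \(q^\circ(s)\) be the lottery with mean \(\Pi_s\).

For \(J\in\cJ\), Lagrange interpolation gives \(L(0)=\sum_{i\in J}\ell_i^JL(i)\), where \(\ell_i^J\coloneqq\prod_{j\in J\setminus i}j/(j-i)\neq0\). Choose nonzero numbers \(\kappa_i\) such that
\[
\sum_{i\in I}\kappa_iL(i)=L(0)\ \text{ whenever }\deg L\leq k,
\qquad
|\kappa_i|\geq\sum_{J\in\cJ:\,J\ni i}|\ell_i^J|.
\]
If \(n=k+1\), then \(\cJ=\{I\}\), and \(\kappa_i=\ell_i^I\) works. If \(n\geq k+2\), extend any one vector \(\ell^J\) by zeros and add a large multiple of the vector
\begin{equation}\label{eq:binomial}
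\Bigl((-1)^i\tbinom{n-1}{i-1}\Bigr)_{i\in I}.
\end{equation}
This vector has no zero entry, and it is orthogonal to \((L(i))_{i\in I}\) whenever \(\deg L\leq n-2\).

For \(L\in\cA\), set \(f(L)\coloneqq L(0)\), \(w_i(L)\coloneqq\kappa_iL(i)\), and \(z_i(L)\coloneqq0\). Set \(c_i^J\coloneqq\ell_i^J/\kappa_i\). Then \(g_J=f\), and (ii)--(v) hold with \(K=|\cJ|\). Finally, \(w_i^\circ=\kappa_i\sum_RL_R(i)\psi_R\), and \(L_R(i)=0\) whenever \(i\in R\in\cS\). Hence, \(w_i^\circ\) is hidden from \(i\).

\medskip
\textit{Case 2: \(\cS\) is not of that form.} Because \(I\notin\cS\) and \(\cS\neq\cS_{n-1}\), some set of \(n-1\) agents is not in \(\cS\). Relabel so that \(I\setminus\{1\}\notin\cS\). Then every \(R\in\cS\) omits some agent other than agent \(1\).

Let \(\cA\coloneqq\{0,1\}^n\), let \(q^\circ(s)\) select \(s\), and let \(f(s)\coloneqq\prod_i(s_i/\delta)\). Set
\[
(\kappa_1,m_1)\coloneqq\bigl(1+(n-1)2^n,\ n\bigr),
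\qquad
(\kappa_i,m_i)\coloneqq(-2^n,\ n^2)\quad\text{for }i\neq1,
\]
so that \(\sum_i\kappa_i=1\). Define
\[
w_i\coloneqq\kappa_i\Bigl(\sum_{R\notin\cS}\psi_R+m_i\sum_{R\in\cS:\,i\notin R}|\psi_R|\Bigr),
\qquad
c_i^J\coloneqq\frac{1}{\kappa_i|J|}.
\]
Each summand of \(w_i\) is hidden from \(i\). Property (iv) holds because \(|\cJ|\leq2^n\leq|\kappa_i|\). No \(R\in\cS\) contains a new circle \(J\), and \(m_i\geq|J|\). Consequently,
\[
g_J=\sum_{R\notin\cS}\psi_R+\sum_{R\in\cS}\Bigl(\sum_{i\in J\setminus R}\frac{m_i}{|J|}\Bigr)|\psi_R|
\geq\sum_{R\subseteq I}\psi_R=f,
\]
which gives (iii). Next,
\begin{equation}\label{eq:remainder}
f-\sum_iw_i=\sum_{R\in\cS}\bigl(\psi_R+e_R|\psi_R|\bigr),
\qquad
e_R\coloneqq-\sum_{i\notin R}\kappa_im_i.
\end{equation}
Since each \(R\in\cS\) omits an agent other than agent \(1\),
\[
e_R\geq n^22^n-n\bigl(1+(n-1)2^n\bigr)=n(2^n-1)\geq1.
\]
Thus, the summand indexed by \(R\) in \eqref{eq:remainder} is nonnegative, and it depends only on \(s_R\). Assign it to one agent outside \(R\), and let \(z_i\) be the sum of the terms assigned to \(i\). This gives (i) and (ii). None of the coefficients depends on \(\delta\), so \eqref{eq:psi} gives (v).
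\end{proof}

\subsection{A binary obstruction}

Take the objects of Lemma \ref{lem:sharing}, let \(y\) solve the maximization in \eqref{eq:chi}, and define
\begin{equation}\label{eq:v}
v_i\coloneqq y_if-(\chi-1)z_i.
\end{equation}

\begin{lemma}\label{lem:obstruction}
Let \(\alpha\in(0,1]\). Suppose that a binary rule \(\tilde q\) satisfies, for every \(i\),
\begin{align}
\E[D_i\tilde w_i\mid s_{S\setminus i}]&\geq0\quad\text{whenever }i\in S\in\cS',\label{eq:monotone}\\
\E[\tilde w_i\mid s_i=0]&=\E w_i^\circ,\label{eq:share}\\
\E[\tilde v_i\mid s_i=0]&\leq(1-\alpha)y_i-(\chi-1)\E z_i^\circ.\label{eq:rent}
\end{align}
Then \(\alpha\leq1/\chi+K\delta\).
\end{lemma}

The replacement may leave slack in \eqref{eq:monotone}, and slack lets it build the project when an unsafe committee asks for it. The proof shows that slack raises the expected size of the project by at least as much. It therefore cannot reduce the amount built for safe committees.

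\begin{proof}
Set \(\sigma_i\coloneqq\delta\,\E D_i\tilde w_i\geq0\). By \eqref{eq:mean} and \eqref{eq:share}, \(\E\tilde w_i=\E w_i^\circ+\sigma_i\). Since \(\E f^\circ=1\), property (ii) yields
\begin{equation}\label{eq:total}
\E\tilde f=1+\sum_i\sigma_i+\sum_i\bigl(\E\tilde z_i-\E z_i^\circ\bigr).
\end{equation}

Fix \(J\in\cJ\), and write \(\xi_R\coloneqq\prod_{j\in R}(s_j-\delta)/(1-\delta)\). Each factor equals \(1\) or \(-\delta/(1-\delta)\). Because \(\delta\leq1/2\), it follows that \(|\xi_R|\leq1\) and
\begin{equation}\label{eq:test}
\prod_{j\in J}s_j\leq(1-\delta)\xi_J+\delta.
\end{equation}
For \(i\in J\), use \(\tilde w_i=\tilde w_i(0,s_{-i})+s_iD_i\tilde w_i\), together with \(\E\xi_{\{i\}}=0\) and \(\E[s_i\xi_{\{i\}}]=\delta\), to obtain
\[
\bigl|\E[\tilde w_i\xi_J]\bigr|
=\delta\,\Bigl|\E\bigl[\xi_{J\setminus i}\,\E[D_i\tilde w_i\mid s_{J\setminus i}]\bigr]\Bigr|
\leq\sigma_i.
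\]
The inequality holds because the inner expectation is nonnegative, by \eqref{eq:monotone}. Property (iii) and \eqref{eq:test} now give
\begin{equation}\label{eq:unsafe}
\E\Bigl[\tilde f\prod_{j\in J}s_j\Bigr]
\leq(1-\delta)\E[\tilde g_J\xi_J]+\delta\,\E\tilde g_J
\leq\sum_{i\in J}|c_i^J|\sigma_i+\delta\,\E g_J^\circ.
\end{equation}

Call \(s\) safe if \(\{i:s_i=1\}\) is safe. If \(s\) is not safe, then \(\prod_{j\in J}s_j=1\) for some \(J\in\cJ\). Sum \eqref{eq:unsafe} over \(\cJ\), subtract the result from \eqref{eq:total}, and apply (iv):
\begin{equation}\label{eq:safe}
\E\bigl[\tilde f\,\one\{s\text{ is safe}\}\bigr]
\geq1+\sum_i\bigl(\E\tilde z_i-\E z_i^\circ\bigr)-\delta\sum_{J\in\cJ}\E g_J^\circ.
\end{equation}

At a safe profile, \(\sum_iy_i(1-s_i)\geq\chi-1\). Since \(\tilde f\) and the \(\tilde z_i\) are nonnegative, \eqref{eq:v} and \eqref{eq:safe} imply
\[
\begin{aligned}
\sum_i\E[(1-s_i)\tilde v_i]
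&\geq(\chi-1)\Bigl(\E\bigl[\tilde f\,\one\{s\text{ is safe}\}\bigr]-\sum_i\E\tilde z_i\Bigr)\\
&\geq(\chi-1)\Bigl(1-\sum_i\E z_i^\circ-\delta\sum_{J\in\cJ}\E g_J^\circ\Bigr).
\end{aligned}
\]
On the other hand, \eqref{eq:rent} and \(\sum_iy_i=\chi\) imply
\[
\sum_i\E[(1-s_i)\tilde v_i]\leq(1-\delta)\Bigl((1-\alpha)\chi-(\chi-1)\sum_i\E z_i^\circ\Bigr).
\]
Combining the two bounds and using (v) gives \((\chi-1)(1-K\delta)\leq(1-\alpha)\chi\). Hence, \(\alpha\leq1/\chi+K\delta\).
\end{proof}

\subsection{Embedding the obstruction}

Suppose that \(r(u)\geq2\). A nonzero \(2\times2\) minor of the matrix that defines \(r(u)\) supplies types \(\theta_0,\theta_1,\theta_2\) with the following property. Writing \(d(t,\zeta)\coloneqq u(t,\zeta)-u(\theta_0,\zeta)\),
\begin{equation}\label{eq:onto}
\zeta\mapsto\bigl(d(\theta_1,\zeta),d(\theta_2,\zeta)\bigr)
\end{equation}
maps the signed measures on \(X\) of total mass zero onto \(\R^2\). This is the only use of the rank assumption.

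I arrange that, relative to \(\theta_0\), types \(\theta_1\) and \(\theta_2\) value alternatives according to \(w_i+\eta v_i\) and \(-w_i+\eta v_i\), for small \(\eta\). The difference of their rents records \(w_i\), and the sum bounds \(v_i\).

\begin{lemma}\label{lem:embedding}
Suppose that \(r(u)\geq2\). Let \(q^\circ\) be a binary rule on a finite set \(\cA\), and let \(w_i,v_i\colon\cA\to\R\) be such that \(w_i^\circ\) is hidden from \(i\) and \(D_iv_i^\circ\geq0\), for every \(i\). For each \(\eta\in(0,1)\), there are an environment with alternatives \(\cA\), an i.i.d.\ prior, and an \(\cS\)-IC mechanism \(M_\eta\) whose \textit{ex ante} distribution of alternatives is \(\E q^\circ\). This family has the following property.

Fix \(\alpha\in(0,1]\). Suppose that, for every \(\eta\), some \(\cS'\)-IC mechanism has the interim utilities of the mixture \(\alpha M_\eta+(1-\alpha)N_\eta\), where \(N_\eta\) is a constant mechanism with allocation \(\nu_\eta\). Then there are a limit point \(\nu\) of \(\nu_\eta\), as \(\eta\downarrow0\), and a binary rule \(\tilde q\) that, for every \(i\), satisfies \eqref{eq:monotone} and
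\begin{align}
\E[\tilde w_i\mid s_i=0]&=\alpha\,\E w_i^\circ+(1-\alpha)w_i(\nu),\label{eq:share-general}\\
\E[\tilde v_i\mid s_i=0]&\leq\alpha\,\E[v_i^\circ\mid s_i=0]+(1-\alpha)v_i(\nu).\label{eq:rent-general}
\end{align}
\end{lemma}

\begin{proof}
\textit{The environment.} By \eqref{eq:onto}, choose signed measures \(\zeta\) and \(\zeta'\) of mass zero such that
\[
d(\theta_1,\zeta)=1,\qquad d(\theta_2,\zeta)=-1,\qquad d(\theta_1,\zeta')=d(\theta_2,\zeta')=1.
\]
Let \(\bar\lambda\) be uniform on \(X\), and set
\[
\lambda_i(a)\coloneqq\bar\lambda+\varepsilon\bigl(w_i(a)\zeta+\eta v_i(a)\zeta'\bigr),
\]
where \(\varepsilon>0\) is small enough that these are lotteries for all \(\eta\in(0,1)\).

Give every \(t\in T\) a bit: \(\phi(t)\coloneqq1\) if \(d(t,\zeta')\geq1\), and \(\phi(t)\coloneqq0\) otherwise. Thus, \(\phi(\theta_0)=0\) and \(\phi(\theta_1)=\phi(\theta_2)=1\). Let \(\rho_0\) put probability \(1-\delta\) on \(\theta_0\) and \(\delta\) on \(\theta_1\). Fix a full-support distribution \(\rho_1\) on \(T\) under which \(\phi=1\) with probability \(\delta\). Each agent's prior is \((1-\eta)\rho_0+\eta\rho_1\). The bits \(\phi(t_i)\) are then independent, and each equals one with probability \(\delta\).

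\medskip
\textit{The mechanism.} Given reports \(\hat t\), let \(s_i=\phi(\hat t_i)\). The mechanism \(M_\eta\) selects \(q^\circ(s)\) and charges agent \(i\)
\[
u\bigl(\theta_0,\lambda_i(q^\circ(s))\bigr)+\varepsilon\eta\,s_iD_iv_i^\circ(s).
\]
If her type is \(t\), her payoff is
\[
d(t,\bar\lambda)+\varepsilon\bigl(d(t,\zeta)w_i^\circ(s)+\eta\,d(t,\zeta')v_i^\circ(s)-\eta\,s_iD_iv_i^\circ(s)\bigr).
\]
Fix \(i\in S\in\cS\). Because \(w_i^\circ\) is hidden from \(i\), her expected gain from switching her bit from zero to one, conditional on \(t_{S\setminus i}\), is
\[
\varepsilon\eta\,\bigl(d(t,\zeta')-1\bigr)\,\E[D_iv_i^\circ\mid s_{S\setminus i}].
\]
The last factor is nonnegative, so the bit \(\phi(t)\) is optimal. This holds for every \(t\in T\), and so \(M_\eta\) is \(\cS\)-IC. Types \(\theta_1\) and \(\theta_2\) are indifferent between the two bits.

\medskip
\textit{The rents.} For any mechanism and \(j\in\{1,2\}\), define
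\[
R_{ij}\coloneqq\frac{U_i(\theta_j)-U_i(\theta_0)-d(\theta_j,\bar\lambda)}{\varepsilon}.
\]
Use the upper sign for \(j=1\) and the lower sign for \(j=2\). By the indifference just noted, \(M_\eta\) has \(R_{ij}=\E[\pm w_i^\circ+\eta v_i^\circ\mid s_i=0]\). The constant mechanism \(N_\eta\) has \(R_{ij}=\pm w_i(\nu_\eta)+\eta v_i(\nu_\eta)\). Their mixture therefore has
\[
R_{ij}=\pm A_i^\eta+\eta B_i^\eta,
\]
where \(A_i^\eta\) and \(B_i^\eta\) are the right-hand sides of \eqref{eq:share-general} and \eqref{eq:rent-general}, with \(\nu_\eta\) in place of \(\nu\).

Let \(q^\eta\) be the allocation rule of an \(\cS'\)-IC mechanism with these rents. Let \(Q_i^\eta\in\Delta(\cA)\) be its interim allocation when agent \(i\) reports \(\theta_0\). Neither \(\theta_1\) nor \(\theta_2\) gains by making that report, so, for both signs,
\[
\pm w_i(Q_i^\eta)+\eta v_i(Q_i^\eta)\leq\pm A_i^\eta+\eta B_i^\eta.
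\]
Equivalently, \(|w_i(Q_i^\eta)-A_i^\eta|\leq\eta\bigl(B_i^\eta-v_i(Q_i^\eta)\bigr)\). Hence,
\begin{equation}\label{eq:prelimit}
v_i(Q_i^\eta)\leq B_i^\eta
\qquad\text{and}\qquad
|w_i(Q_i^\eta)-A_i^\eta|\leq2\eta\max_{a\in\cA}|v_i(a)|.
\end{equation}
For \(i\in S\in\cS'\), adding the two incentive constraints between \(\theta_0\) and \(\theta_1\) eliminates the payments and yields
\begin{equation}\label{eq:two-cycle}
\E\Bigl[(w_i+\eta v_i)\bigl(q^\eta(\theta_1,t_{-i})\bigr)-(w_i+\eta v_i)\bigl(q^\eta(\theta_0,t_{-i})\bigr)\Bigm|t_{S\setminus i}\Bigr]\geq0.
\end{equation}

\medskip
\textit{The limit.} The pairs \((q^\eta,\nu_\eta)\) lie in a compact set that does not depend on \(\eta\). Along some sequence \(\eta\downarrow0\), they converge to a pair \((q^0,\nu)\). Define \(\tilde q(s)\coloneqq q^0(\theta_{s_1},\dots,\theta_{s_n})\). Each agent's prior converges to \(\rho_0\). By independence, the expectations in \eqref{eq:prelimit} and \eqref{eq:two-cycle} are finite sums weighted by the priors of the unobserved agents. Thus, \eqref{eq:prelimit} converges to \eqref{eq:share-general} and \eqref{eq:rent-general}. Likewise, \eqref{eq:two-cycle}, taken at \(t_{S\setminus i}\in\{\theta_0,\theta_1\}^{S\setminus i}\), converges to \eqref{eq:monotone}.
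\end{proof}

\section{Proof of \texorpdfstring{Theorem \ref{thm:main}}{the theorem}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:committee} settles the case \(r(u)\leq1\) and shows that \(1/\chi\) is always attainable. Suppose that \(r(u)\geq2\) and \(1/\chi<\alpha\leq1\). Choose \(\delta\in(0,1/2]\) such that \(1/\chi+K\delta<\alpha\). Take the objects of Lemma \ref{lem:sharing}, and define \(v_i\) by \eqref{eq:v}. Then \(w_i^\circ\) is hidden from \(i\) and \(D_iv_i^\circ=y_iD_if^\circ\geq0\), so Lemma \ref{lem:embedding} supplies \(\cS\)-IC mechanisms \(M_\eta\).

The dilution \(M_\eta^\alpha\) mixes \(M_\eta\) with a constant mechanism whose allocation is \(\nu=\E q^\circ\). Suppose that, for every \(\eta\), some \(\cS'\)-IC mechanism has its interim utilities. Lemma \ref{lem:embedding} then gives a binary rule satisfying \eqref{eq:monotone}, \eqref{eq:share-general}, and \eqref{eq:rent-general}. Here, \(w_i(\nu)=\E w_i^\circ\), and property (i) gives
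\[
\E[v_i^\circ\mid s_i=0]=-(\chi-1)\E z_i^\circ
\qquad\text{and}\qquad
v_i(\nu)=y_i-(\chi-1)\E z_i^\circ.
\]
Hence, \eqref{eq:share-general} and \eqref{eq:rent-general} become \eqref{eq:share} and \eqref{eq:rent}. Lemma \ref{lem:obstruction} implies \(\alpha\leq1/\chi+K\delta\), a contradiction.

Consequently, for some \(\eta\), no \(\cS'\)-IC mechanism has the interim utilities of \(M_\eta^\alpha\). The prior is i.i.d., and there are \(k+2\) alternatives when \(\cS=\cS_k\).
\end{proof}

\section{Two variations}

\subsection{Choosing the fallback}

Dilution prescribes what happens when the reports are ignored. For the move from BIC to DIC, letting the designer choose this fallback does not lower the price.

\begin{proposition}\label{prop:fallback}
Suppose that \(r(u)\geq2\) and \(1/n<\alpha\leq1\). There are an environment, an i.i.d.\ prior, and a BIC mechanism \(M\) such that, for every constant mechanism \(N\), no DIC mechanism has the interim utilities of \(\alpha M+(1-\alpha)N\).
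\end{proposition}

\begin{proof}
Take \(\cS=\cS_1\) and \(\cS'=\cS_n\), and choose \(\delta\in(0,1/2]\) with \(n\alpha(1-\delta)^{n-1}>1\). Let \(\cA\coloneqq\{0,1\}^n\), let \(q^\circ(s)\) select \(s\), and let \(f(s)\coloneqq\max_is_i\). Expand \(f=\sum_Rf_R\psi_R\). Using \eqref{eq:poly} with \(k=1\), set
\[
w_i\coloneqq\kappa_i\sum_Rf_RL_R(i)\psi_R
\qquad\text{and}\qquad
v_i\coloneqq f.
\]
If \(n\geq3\), let \(\kappa\) be the vector \eqref{eq:binomial}, so that \(\sum_iw_i=0\). If \(n=2\), let \(\kappa=(2,-1)\), so that \(w_1+w_2=f\). By interpolation, \(f\) is a linear combination of any two shares. Moreover, \(w_i\) is hidden from \(i\) and \(D_if\geq0\).

If the proposition fails, Lemma \ref{lem:embedding} provides \(\tilde q\) and \(\nu\). Write \(\bar\nu\coloneqq\alpha\E q^\circ+(1-\alpha)\nu\). Since \(\E D_if=(1-\delta)^{n-1}\), the lemma's conclusions read
\[
D_i\tilde w_i\geq0,\qquad
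\E[\tilde w_i\mid s_i=0]=w_i(\bar\nu),\qquad
\E[\tilde f\mid s_i=0]\leq f(\bar\nu)-\alpha\delta(1-\delta)^{n-1}.
\]

I claim that there is an affine function \(h\) of \(s\) with \(h\leq\tilde f\), \(h(0)=\tilde f(0)\), and \(\E h=f(\bar\nu)\). If \(n=2\), take \(h(s)\coloneqq\tilde w_1(0,s_2)+\tilde w_2(s_1,0)\). If \(n\geq3\), then \(\sum_iw_i=0\) and \eqref{eq:mean} give \(\sum_i\E D_i\tilde w_i=0\). Hence, \(D_i\tilde w_i=0\) and \(\E\tilde w_i=w_i(\bar\nu)\) for every \(i\). Expressing \(f\) through \(w_i\) and \(w_j\) shows that \(D_iD_j\tilde f=0\) for \(i\neq j\) and that \(\E\tilde f=f(\bar\nu)\). So \(h\coloneqq\tilde f\) works.

By \eqref{eq:mean}, every slope of \(h\) is at least \(\alpha(1-\delta)^{n-1}\). Because \(0\leq\tilde f\leq1\),
\[
1\geq h(1,\dots,1)-h(0)\geq n\alpha(1-\delta)^{n-1}>1,
\]
a contradiction.
\end{proof}

\subsection{Making everyone weakly better off}

A designer might accept a replacement that is not payoff-equivalent, provided that nobody loses. The next result is qualitative: beyond rank one, any added leak can make that impossible. I do not claim that \(\chi\) measures the loss under this weaker requirement.

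\begin{proposition}\label{prop:pareto}
Suppose that \(r(u)\geq2\) and \(\cS\subsetneq\cS'\). There are an environment, a prior, and an \(\cS\)-IC mechanism \(M\) such that every \(\cS'\)-IC mechanism that gives each type of each agent at least her interim utility under \(M\) collects strictly less expected revenue than \(M\).
\end{proposition}

\begin{proof}
Relabel so that \(J=\{1,\dots,m\}\) is a new circle, where necessarily \(m\geq2\). An alternative is a pair \(a=(b,e)\), with \(b\in\{0,1,2\}\) and \(e\in\{-1,1\}^{J\setminus1}\). Write \(\omega\coloneqq\prod_{i=2}^me_i\). For \(j\in\{0,1,2\}\), define
\[
h_j(b,e)\coloneqq
\begin{cases}
0&\text{if }b=j,\\
-2+\omega&\text{if }(j,b)=(2,0),\\
-1&\text{otherwise.}
\end{cases}
\]
By \eqref{eq:onto}, there are signed measures \(\mu(a)\) of mass zero and numbers \(c(a)\), both depending only on \((b,\omega)\), such that \(u(\theta_j,\mu(a))+c(a)=h_j(a)\) for every \(j\). Also by \eqref{eq:onto}, two of the functionals \(u(\theta_j,\cdot)\) are linearly independent on the measures of mass zero. So there are such a measure \(\zeta\) and types \(\theta^{+1},\theta^{-1}\) with \(u(\theta^{\pm1},\zeta)=\pm1\). Set
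\[
\begin{gathered}
\lambda_1(a)\coloneqq\bar\lambda+\varepsilon\beta\mu(a),\qquad
\lambda_2(a)\coloneqq\bar\lambda+\varepsilon e_2\bigl(1+\beta c(a)\bigr)\zeta,\\
\lambda_i(a)\coloneqq\bar\lambda+\varepsilon e_i\zeta\quad\text{for }3\leq i\leq m,
\end{gathered}
\]
and give the uniform lottery \(\bar\lambda\) to everyone else.

Call a profile \textit{core} if \(t_1=\theta_j\) and \(t_i=\theta^{e_i}\) for \(2\leq i\leq m\), for some \(j\) and \(e\). At that profile, up to a common constant, \((b,e)\) generates surplus \(\varepsilon(m-1+\beta h_j(b,e))\). Any \((b,e')\) with \(e'\neq e\) generates at most \(\varepsilon(m-3+O(\beta))\). Fix \(\beta>0\) small enough that \(1+\beta c>0\) and that \((j,e)\) is uniquely efficient at each core profile. Then fix \(\varepsilon>0\) small enough that all \(\lambda_i(a)\) are lotteries.

For \(2\leq i\leq m\), the mechanism \(M\) sets \(e_i=1\) exactly when \(u(\hat t_i,\zeta)\geq0\). Only agent \(1\) pays, and truthful reporting is dominant for everyone else. Agent \(1\)'s report selects \(b\), and she pays \(\varepsilon\beta(b-c(a))\). Assign each of her types a value of \(b\) that is optimal when \(\omega\) is uniform. Type \(\theta_j\) obtains \(u(\theta_j,\bar\lambda)+\varepsilon\beta(h_j(a)-b)\), so I can and do assign her \(b=j\).

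Take a sequence of priors under which every \(e_i\) is uniform. Let \(\pi_1\) converge to the uniform distribution on \(\{\theta_0,\theta_1,\theta_2\}\), let \(\pi_2,\dots,\pi_m\) converge to the uniform distribution on \(\{\theta^{+1},\theta^{-1}\}\), and hold the other priors fixed. Every circle in \(\cS\) that contains agent \(1\) omits another member of \(J\), so it reveals nothing about \(\omega\). Hence, \(M\) is \(\cS\)-IC under each of these priors. Its expected surplus is within \(o(1)\) of the first best.

Suppose that each prior admits an \(\cS'\)-IC mechanism with weakly higher interim utilities and revenue. Expected surplus is the sum of expected utilities and revenue. Therefore, these mechanisms select \((j,e)\) with probability \(1-o(1)\) at core profiles, and each \(U_1(\theta_j)\) is within \(o(1)\) of its value under \(M\). With \(V_j\coloneqq(U_1(\theta_j)-u(\theta_j,\bar\lambda))/(\varepsilon\beta)\), this gives \(V_2-V_0\to-2\).

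Now condition on \(t_{J\setminus1}=(\theta^{e_i})_{i=2}^m\), and write \(V_j(e)\) for the conditional version of \(V_j\). Because \(J\in\cS'\), the constraint of \(\theta_j\) against the report \(\theta_b\) gives \(V_j(e)-V_b(e)\geq h_j(b,e)-o(1)\). Apply this to \((j,b)=(2,0)\), and separately add the cases \((2,1)\) and \((1,0)\). The result is
\[
V_2(e)-V_0(e)\geq\max\{-2+\omega,\,-2\}-o(1).
\]
The other realizations of \(t_{J\setminus1}\) have vanishing probability. On them, the constraint of \(\theta_2\) against \(\theta_0\) bounds the conditional difference below by a constant. Averaging gives \(V_2-V_0\geq-3/2-o(1)\), a contradiction.
\end{proof}

\section{Relation to the literature}

\citet{manelli} prove BIC-DIC equivalence for single-good auctions, \citet{gershkov} extend it to social choice with scalar types and linear utilities, and \citet{kushnir} treat a class of nonlinear utilities. \citet{gershkov} also give counterexamples outside their assumptions. The closest paper is \citet{whitmeyer}, from which I take the model, incentive rank, and the device of perturbing a common lottery. My passage to full-support priors adapts his limiting argument. His necessity result uses a two-agent BIC mechanism whose interim utilities and surplus cannot both be matched in dominant strategies. Theorem \ref{thm:main} covers every number of agents and every pair of nested leak structures, dispenses with the surplus requirement, and gives the exact worst-case dilution. As in his construction, the stakes in my examples can be small. My priors are also highly skewed, and I do not determine the price under a fixed prior.

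In multi-good auctions, \citet{yao} separates optimal BIC and DIC revenues. \citet{yin} quantifies the gap for independent uniform values and also studies buyers who observe some rivals' bids. For example, when buyers observe the bids within each of two equal groups, he finds that asymptotically one third of the gap is incurred. His results concern revenue in a particular market, whereas mine concern the replication of payoffs across all environments on a domain. In the worst case studied here, the same two groups have price \(n\) only if they are merged: keeping them apart gives two disjoint cliques and \(\chi=n/2\).

\citet{hafner} study extensive-form mechanisms in which actions may leak. They show that leakage-proofness differs from dominant-strategy incentive compatibility. I consider direct mechanisms and mutual leaks of types, and I do not treat one-way observation. Robustness to learning some, but not all, of the other players' information also appears in the large games of \citet{gradwohl}.

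Several ingredients of the proofs are borrowed. The committee mechanism generalizes random dictatorship \citep{gibbard}, and resampling reports is a standard tool \citep{hartline}. With private interdependent valuations, \citet{eden} tie welfare approximation to the degree of a dependency graph, using a product of signals for their lower bound. The expansion in the functions \(\psi_R\) is that of \citet{hoeffding}, and the polynomial shares are those of \citet{shamir}. That incentive constraints holding for many beliefs can force \textit{ex post} restrictions is a theme of \citet{lopomo}. To my knowledge, what is new is the use of interim utilities to enforce a sharing scheme on any domain of rank at least two, and the resulting proof that no conversion has a better worst-case guarantee than a random committee.

\end{document}
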